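# Global Incremental ISS from One Noisy Trajectory for Unknown Systems with Matched Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input-to-state stability (δ-ISS) bounds the distance between any two trajectories in terms of their initial states and inputs. Zaker, Angeli, and Lavaei enforce this property globally for unknown polynomial systems by exact cancellation, using two noise-free trajectories. We obtain global δ-ISS from one trajectory whose derivative samples carry energy-bounded errors. We assume a constant input matrix, a known dictionary whose terms are either globally Lipschitz or matched with the input, and data that satisfy a rank condition and exclude rank-deficient input matrices. The design rests on linear matrix inequalities that do not involve the matched terms, which may grow arbitrarily fast. For small noise, it gives a static polynomial controller for every plant with independent inputs that the noise-free theorem covers. When all nonlinearities are matched and dynamic feedback is allowed, we also prove an exact result: all plants compatible with the data and the matching condition can be made globally exponentially δ-ISS by one controller if and only if one controller stabilizes them locally and exponentially. Our Lyapunov functions are piecewise quadratic and depend on the plant. For underactuated nonlinear polynomial models under static feedback, we show that no common smooth one with quadratic bounds exists once the noise bound is strict.

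## I. Introduction

Many control tasks, including synchronization, tracking, and the construction of symbolic models, require the trajectories of a system to approach one another. Incremental input-to-state stability (δ-ISS) [2] expresses this requirement and quantifies the effect of unequal inputs. When no model is available, a controller enforcing it has to be computed from measurements.

Zaker, Angeli, and Lavaei [1, Thm. 3.5] do this globally for polynomial systems. Their conditions make the closed loop exactly linear, so they need exact data and nonlinearities that are *matched*, that is, acting in the range of the input matrix. They leave noisy data and non-polynomial dynamics open. Noise is a serious obstacle here, because an arbitrarily small error in a cancelled quadratic term can destroy global stability.

**Related Literature.** Noisy data have been used to stabilize polynomial systems [3] and to make them input-to-state stable [4], but these properties do not compare arbitrary pairs of trajectories. Approximate cancellation [5] gives local guarantees when a superlinear residual remains.

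The closest incremental result is due to Hu, De Persis, and Tesi [6]. They enforce contraction in a constant metric, also from noisy data, on regions where the nonlinear terms satisfy a Jacobian bound or a quadratic constraint. Riemannian metrics are considered in [7], and contraction on compact sets with a known input matrix in [8]. The recent design [9] achieves δ-ISS on a compact set for a known input matrix of full row rank. To our knowledge, no earlier method gives global δ-ISS from noisy data for underactuated plants with an unknown input matrix and uncertain superlinear terms.

Several of our tools are classical. The ellipsoid of consistent plants and the form of our matrix inequality follow [10], [11]. We also use nonlinear damping [12], the integral sliding variable of [13], gain ordering by principal minors [14], and non-Euclidean contraction [15], [16]. Lyapunov functions flattened near a manifold appear in [17].

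**Core Contributions.** Under the assumptions listed in the abstract, we prove the following.

1. A linear matrix inequality (LMI) yields an explicit controller that makes all compatible plants globally δ-ISS, for inputs of any size (Theorem 3.4(a),(b)). For small noise, the static version applies to every plant with independent inputs covered by [1] (Corollary 3.5).
2. If all nonlinearities are matched, data that suffice for local exponential stabilization suffice for global δ-ISS. The price is one extra controller state per input (Theorem 3.4(c)).
3. For underactuated polynomial models with a strict noise bound, static designs based on a common smooth Lyapunov function of the kind used in [1] must fail. Moreover, neither matching nor our rank condition, which is stronger than that of [1], can simply be dropped (Theorem 3.6).

Two constructions drive the proofs. One is a damping function whose gradient grows as fast as desired while its direction stays almost constant. The other assigns to each compatible plant a second compatible plant whose linearized closed loop equals the zero dynamics of the first.

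**Organization.** Section II states the problem. Section III contains the design and all proofs. Section IV works out an example, and Section V concludes.

## II. Problem Description

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|\cdot|_\infty$ for the essential supremum of a signal. The symbols $\partial f$, $M^\dagger$, and $\operatorname{im}M$ denote a Jacobian, a pseudoinverse, and a range. Vertical stacking is written $[a;b]$.

**Definition 2.1.** A *plant* is a system
$$\dot x=AF(x)+Bu=A_1F_1(x)+A_2F_2(x)+Bu,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The dictionary $F=[F_1;F_2]$ is known, is $C^1$, and vanishes at $0$. The matrices $A=[A_1\ A_2]$ and $B$ are unknown.

**Assumption 2.2.** For all $x$, $\partial F_1(x)$ lies in the convex hull $\mathcal E$ of known matrices $E_1,\dots,E_K$. The true plant satisfies $\operatorname{rank}B=m$ and $\operatorname{im}A_2\subseteq\operatorname{im}B$.

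The range of $B$ is not assumed known, and the growth of $F_2$ is not restricted. Fix a continuous nondecreasing function $\ell_0$ with $\|\partial F_2(x)\|\le\ell_0(|x|)$.

In the *polynomial case*, $F_1(x)=x$ and $F_2$ consists of distinct monomials of degrees between $2$ and $d$. Then $\mathcal E=\{I\}$, and we take for $\ell_0(r)$ a multiple of $1+r^{2\lfloor d/2\rfloor}$.

A *controller* has the form
$$\dot\omega=f_c(x,\omega),\qquad u=k(x,\omega)+\hat u,$$
where $f_c$ and $k$ are $C^1$ and vanish at the origin, and $\hat u$ is an external input. It is *static* if $\omega$ is absent. The closed-loop state is $\chi=[x;\omega]$.

**Definition 2.3.** A controller makes a set of plants *uniformly δ-ISS with rate $\lambda>0$* if there are constants $M,\gamma$ with the following property. For every plant in the set, all initial states, and all locally essentially bounded measurable inputs, solutions exist for all $t\ge0$ and satisfy
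$$|\chi(t)-\tilde\chi(t)|\le Me^{-\lambda t}|\chi(0)-\tilde\chi(0)|+\gamma|\hat u-\hat{\tilde u}|_\infty .\tag{2}$$

This is δ-ISS in the sense of [1], [2], with exponential decay and linear gain.

**Problem 2.4.** From one noisy trajectory, design a controller that makes the set $\mathcal C$ of compatible plants, defined in (4) below, uniformly δ-ISS.

## III. Data-Driven Framework

We sample the trajectory at $T$ instants. The columns of $U$, $J=[J_1;J_2]$, and $X$ are the samples of $u$, $F(x)=[F_1(x);F_2(x)]$, and the measured derivative $\dot x$. We adopt the noise model proposed in [1, Rem. 3.1]:
$$X=AJ+BU+\Delta,\qquad \Delta\Delta^\top\preceq\Lambda\Lambda^\top,\tag{3}$$
with $\Lambda$ known. Let $\mathcal D$ be the set of pairs $(A,B)$ satisfying (3) for some $\Delta$. The *compatible* plants are
$$\mathcal C=\{(A,B)\in\mathcal D:\ \operatorname{rank}[A_2\ B]\le m\}.\tag{4}$$
This set contains the true plant. Unless stated otherwise, we assume that
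$$[J;U]\ \text{has full row rank}.\tag{5}$$

It is convenient to normalize the input. Put
$$S=\big(U(I-J^\dagger J)U^\top\big)^{1/2}\succ0,\qquad \bar U=S^{-1}U(I-J^\dagger J).$$
The substitution $u=UJ^\dagger F(x)+S\bar u+\hat u$ turns (1) into
$$\dot x=\bar AF(x)+\bar B\bar u+B\hat u,\qquad \bar A=A+BUJ^\dagger,\quad \bar B=BS.$$
The map $(A,B)\mapsto(\bar A,\bar B)$ is a bijection that preserves $\operatorname{im}B$ and $\operatorname{im}[A_2\ B]$. Define
$$\hat A=XJ^\dagger,\quad \hat B=X\bar U^\top,\quad X_\perp=X-\hat AJ-\hat B\bar U,\quad Q=\Lambda\Lambda^\top-X_\perp X_\perp^\top .$$
We call $H\in\mathbb R^{m\times n}$ *admissible* if
$$H\hat B=I,\qquad \eta:=\|HQH^\top\|^{1/2}<1.$$

**Lemma 3.1.**

(a) A pair $(A,B)$ belongs to $\mathcal D$ if and only if
$$(\bar A-\hat A)JJ^\top(\bar A-\hat A)^\top+(\bar B-\hat B)(\bar B-\hat B)^\top\preceq Q.\tag{6}$$
In particular, $Q\succeq0$ and $\mathcal C$ is compact.

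(b) If $H$ is admissible, then $\|H\bar B-I\|\le\eta$ and $\|H(\bar A-\hat A)\|\le\eta\|J^\dagger\|$ on $\mathcal D$.

(c) An admissible $H$ exists if and only if $\operatorname{rank}B=m$ throughout $\mathcal D$. In that case,
$$H_0=(\hat B^\top Z^\dagger\hat B)^{-1}\hat B^\top Z^\dagger,\qquad Z=Q+\hat B\hat B^\top,$$
is admissible, and $QH_0^\top=\hat B\Xi$ with $\Xi=H_0QH_0^\top$.

*Proof.* We have
$$X-AJ-BU=X_\perp+(\hat A-\bar A)J+(\hat B-\bar B)\bar U.$$
The three terms have mutually orthogonal row spaces, and $\bar U\bar U^\top=I$. This proves (a). Multiplying (6) by $H$ and $H^\top$ gives (b), and (b) gives the "only if" part of (c).

Conversely, suppose that $\operatorname{rank}B=m$ throughout $\mathcal D$. Then $\hat B$ has rank $m$. Since $\operatorname{im}\hat B\subseteq\operatorname{im}Z$, the matrix $H_0$ is well defined and $H_0\hat B=I$. It is the best linear unbiased estimator of [18]. Moreover,
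$$QH_0^\top=ZH_0^\top-\hat B=\hat B\big((\hat B^\top Z^\dagger\hat B)^{-1}-I\big).$$
Left multiplication by $H_0$ identifies the last factor as $\Xi$.

Suppose that $\Xi v=sv$ with $|v|=1$ and $s\ge1$. Then $\hat Bv=QH_0^\top v/s$, and the Cauchy–Schwarz inequality gives $(\zeta^\top\hat Bv)^2\le\zeta^\top Q\zeta/s$ for all $\zeta$. Hence $(\hat A,\hat B-\hat Bvv^\top)$ satisfies (6), although its input matrix is rank deficient. This contradiction shows that $\Xi\prec I$. ∎

Thus, when an admissible $H$ exists, every plant in $\mathcal C$ satisfies $\operatorname{im}A_2\subseteq\operatorname{im}B$.

We next build the damping. The usual term $\rho(\chi)h^\top\chi$ has the extra summand $(h^\top\chi)\nabla\rho$ in its gradient, which need not be small relative to $\rho$. The following function avoids this difficulty.

**Lemma 3.2.** Let $h\in\mathbb R^p$ and $\tau>0$, and let $\mu:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Define
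$$\psi(\chi)=\sum_{j=1}^p\big[\phi(h^\top\chi+\tau\chi_j)+\phi(h^\top\chi-\tau\chi_j)\big],\qquad \phi(t)=\int_0^t\mu\big(\sqrt p\,|s|/\tau\big)\,ds.\tag{7}$$
Then $\psi$ is $C^1$, $\psi(0)=0$, and there is a continuous function $\rho$ with
$$|\nabla\psi(\chi)-\rho(\chi)h|\le\tau\rho(\chi),\qquad \mu(|\chi|)\le\rho(\chi)\le2p\,\mu\big(\sqrt p\,(1+|h|/\tau)|\chi|\big).$$

*Proof.* Let $\rho$ be the sum of the $2p$ positive numbers $\phi'(h^\top\chi\pm\tau\chi_j)$. The gradient of $\psi$ is a combination, with these weights, of vectors at distance $\tau$ from $h$. This gives the first inequality. The others follow from
$$\tau|\chi|/\sqrt p\le\max_{j,\pm}|h^\top\chi\pm\tau\chi_j|\le(|h|+\tau)|\chi|.\qquad∎$$

The next lemma uses these functions to pass from contracting zero dynamics to global δ-ISS.

**Lemma 3.3.** Fix $\mathcal H\in\mathbb R^{m\times p}$, numbers $0\le\eta<1$, $0<\lambda<\lambda'$, and $c_0\ge\max\{1,\|\mathcal H\|\}$, and a continuous nondecreasing function $\ell\ge0$. Consider all systems
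$$\dot\chi=f(\chi)+\mathcal B\big(g(\chi)-\psi(\chi)\big)+w\tag{8}$$
in which $f,g$ are $C^1$, vanish at $0$, and satisfy the following conditions for all $\chi$.

1. $\Gamma=\mathcal H\mathcal B$ satisfies $\|\Gamma-I\|\le\eta$.
2. $\|\mathcal B\|\le c_0$, $\|\partial f(\chi)\|\le c_0$, and $\|\partial g(\chi)\|\le\ell(|\chi|)$.
3. With $\boldsymbol\Pi=I-\mathcal B\Gamma^{-1}\mathcal H$, there is a constant matrix $P\succeq0$, possibly depending on the system, such that $\|P\|\le c_0^2$ and
$$z^\top Pz\ge|z|^2,\qquad z^\top P\boldsymbol\Pi\,\partial f(\chi)z\le-\lambda'z^\top Pz\qquad(z\in\ker\mathcal H).$$

There are a single $C^1$ map $\psi$ with $\psi(0)=0$ and a constant $M$ such that all these systems are forward complete and satisfy
$$|\chi(t)-\tilde\chi(t)|\le M\big(e^{-\lambda t}|\chi(0)-\tilde\chi(0)|+|w-\tilde w|_\infty/\lambda\big).\tag{9}$$
If $\ell$ is an even polynomial, then $\psi$ is a polynomial of degree at most $\deg\ell+1$.

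*Proof.* *Step 1: the feedback.* Set
$$c=c_0^3\,m\Big(\frac2{1-\eta}\Big)^m,\quad \theta=\min\Big\{\frac1{8c},\frac{\lambda'-\lambda}{2c^3}\Big\},\quad \tau=\theta^{m+1},\quad \kappa=\frac{2c(4c^2+\lambda)}{\theta^m}.$$
For $i=m,m-1,\dots,1$, define
$$\mu_i(r)=\kappa\Big(1+\ell(r)+2p\sum_{j>i}\mu_j\big(\sqrt p\,(1+c/\tau)r\big)\Big).\tag{10}$$
Let $h_i^\top$ be the $i$th row of $\mathcal H$, and let $\psi_i,\rho_i$ be given by Lemma 3.2 for $(h_i,\tau,\mu_i)$. Then
$$\rho_i(\chi)\ge\kappa\Big(1+\ell(|\chi|)+\sum_{j>i}\rho_j(\chi)\Big).\tag{11}$$
If $\ell$ is an even polynomial, so is each $\mu_i$, with no larger degree. This proves the last assertion.

*Step 2: the norm.* The leading principal minors of $\Gamma$ are at least $(1-\eta)^m$, and all its minors are at most $2^m$ in modulus. Hence $\Gamma=LR$, with $L$ unit lower triangular and $R$ upper triangular with positive diagonal. By Cramer's rule, each nonzero entry of $L^{\pm1}$ and $R^{\pm1}$ is, up to sign, a minor divided by a leading principal minor (the empty minor being $1$). Consequently, $c$ bounds the norms of
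$$L,\quad R,\quad R^{-1},\quad \mathcal BR^{-1},\quad L^{-1}\mathcal H,\quad P^{1/2}\boldsymbol\Pi,$$
and $R_{ii}\ge1/c$.

For $e\in\mathbb R^p$, put $z=\boldsymbol\Pi e\in\ker\mathcal H$ and $y=L^{-1}\mathcal He$, so that $e=z+\mathcal BR^{-1}y$. With $\theta_i=\theta^{m+1-i}$, define
$$\nu(e)=\max\big\{|P^{1/2}z|,\ |y_1|/\theta_1,\ \dots,\ |y_m|/\theta_m\big\}.\tag{12}$$
Summing geometric series gives
$$|y|\le2\theta\nu,\qquad \sum_{j<i}|y_j|\le2\theta\theta_i\nu,\qquad |e|/2\le\nu\le c\,\theta^{-m}|e|.\tag{13}$$

*Step 3: dissipation.* Take two solutions and put $e=\chi-\tilde\chi$ and $w_e=w-\tilde w$. Let $\mathcal A$, $\bar\ell$, and $\bar\rho_i$ be the averages of $\partial f$, $\ell(|\cdot|)$, and $\rho_i$ over the segment from $\tilde\chi$ to $\chi$. The inequality in condition 3 holds for $\mathcal A$, and (11) holds for the averages.

Write $g_e=g(\chi)-g(\tilde\chi)$ and $\psi_e=\psi(\chi)-\psi(\tilde\chi)$. Then $|g_e|\le2\bar\ell\nu$, and Lemma 3.2 gives
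$$|\psi_{e,j}-\bar\rho_jh_j^\top e|\le2\tau\bar\rho_j\nu,\qquad |\psi_{e,j}|\le4c\bar\rho_j\nu.$$
Since $\boldsymbol\Pi\mathcal B=0$ and $L^{-1}\mathcal H\mathcal B=R$,
$$\dot z=\boldsymbol\Pi(\mathcal Ae+w_e),\qquad \dot y=L^{-1}\mathcal H(\mathcal Ae+w_e)+R(g_e-\psi_e).$$
We claim that, almost everywhere,
$$\dot\nu\le-\lambda\nu+c\,\theta^{-m}|w_e|.\tag{14}$$

The function $\nu(e(t))$ is locally absolutely continuous. Consider a time at which it is differentiable and the differential equations hold. If $\nu=0$, then $\dot\nu=0$. Otherwise, an entry attaining the maximum in (12) is differentiable and touches $\nu$ from below, so its derivative equals $\dot\nu$. There are two cases.

If $|P^{1/2}z|=\nu$, then condition 3 and (13) give
$$\dot\nu\le-\lambda'\nu+c^3|y|+c|w_e|\le-\lambda\nu+c|w_e|.$$

If $|y_i|=\theta_i\nu$, we may assume $y_i>0$ by exchanging the solutions. From $\mathcal He=Ly$ and (13) we get $h_i^\top e\ge(1-2c\theta)\theta_i\nu$. Since $\tau\le\theta\theta_i$,
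$$\psi_{e,i}\ge(1-2c\theta-2\theta)\theta_i\bar\rho_i\nu\ge\tfrac12\theta_i\bar\rho_i\nu .$$
Using the triangular form of $R$ and then (11), we obtain
$$\begin{aligned}\dot y_i&\le\Big(2c^2+2c\bar\ell+4c^2\sum_{j>i}\bar\rho_j-\frac{\theta_i\bar\rho_i}{2c}\Big)\nu+c|w_e|\\&\le\Big(4c^2-\frac{\kappa\theta_i}{2c}\Big)\Big(1+\bar\ell+\sum_{j>i}\bar\rho_j\Big)\nu+c|w_e|\ \le\ -\lambda\nu+c|w_e|.\end{aligned}$$
Division by $\theta_i\in[\theta^m,1]$ proves (14).

Integrating (14) and using (13) gives (9), with $M=2c\theta^{-m}$, as long as both solutions exist. Comparison with the zero solution for $\tilde w=0$ excludes finite escape. ∎

We can now state the main result. For a symmetric matrix $W$ and $\epsilon>0$, consider the LMIs
$$\begin{bmatrix}XX^\top-\Lambda\Lambda^\top-\epsilon W&-XJ_1^\top-WE_j^\top\\-J_1X^\top-E_jW&J_1J_1^\top\end{bmatrix}\succ0,\qquad j=1,\dots,K.\tag{15}$$
They do not involve $F_2$. In the polynomial case, (15) is a single LMI of size $2n$, whatever the degree. Put
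$$G=XJ_1^\dagger,\qquad \Psi=X(I-J_1^\dagger J_1)X^\top-\Lambda\Lambda^\top.$$
All our controllers have the output
$$u=UJ^\dagger F(x)-S\big(H\hat A_2F_2(x)+\psi(\chi)\big)+\hat u,\tag{16}$$
where $\hat A=[\hat A_1\ \hat A_2]$ and $\psi$ is given by (7) and (10).

**Theorem 3.4.** Let Assumption 2.2, (3), and (5) hold, and suppose that an admissible matrix $H$ exists.

(a) *Static design.* Suppose that (15) has a solution $W\succeq0$ with $HW=0$. Then, for every $\lambda\in(0,\epsilon/2)$, a static controller (16) makes $\mathcal C$ uniformly δ-ISS with rate $\lambda$.

(b) *Design with $m$ integrators.* Suppose that (15) has a solution $W\succ0$. Then the same conclusion holds for a controller (16) with the state equation
$$\dot\omega=H\big(GF_1(x)-\Psi W^{-1}x\big).\tag{17}$$

(c) *Exact solvability.* Let $F_1(x)=x$. Problem 2.4 is solvable if and only if some controller makes the origin locally exponentially stable, with $\hat u=0$, for every plant in $\mathcal C$. If that controller has $n_c$ states, then $n_c+m$ states suffice for Problem 2.4.

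In the polynomial case, the controllers constructed are polynomial of degree at most $2\lfloor d/2\rfloor+1$.

*Proof.* *Common part.* For a plant in $\mathcal C$, put
$$\Gamma=H\bar B,\qquad \Pi=I-\bar B\Gamma^{-1}H.$$
The matrix $\Pi$ projects onto $\ker H$ along $\operatorname{im}B$. Thus $\Pi\bar A=\Pi A$ and $\Pi A_2=0$.

Since $\bar A_2=\bar B\Gamma^{-1}H\bar A_2$, the plant under (16) has the form (8), with $\mathcal B=[\bar B;0]$, $w=[B\hat u;0]$, and
$$g=\Gamma^{-1}\big[H(\bar A_2-\hat A_2)+(I-\Gamma)H\hat A_2\big]F_2(x).$$
The map $f$ consists of $\bar A_1F_1(x)$ followed by the controller dynamics. By Lemma 3.1(b), we may take
$$\ell=\frac{\eta}{1-\eta}\big(\|J^\dagger\|+\|H\hat A_2\|\big)\ell_0.\tag{18}$$

In each part below, $\mathcal H\mathcal B=\Gamma$ and the controller dynamics have a bounded Jacobian. By Lemma 3.1, conditions 1 and 2 of Lemma 3.3 therefore hold uniformly on $\mathcal C$ for large $c_0$. It remains to verify condition 3 with uniformly bounded $P$. Then (9) gives (2), and (18) gives the degree bound.

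For (a) and (b), define
$$q(\xi,\alpha)=|X^\top\xi-J_1^\top\alpha|^2-|\Lambda^\top\xi|^2.$$
By (15) and convexity,
$$2\alpha^\top EW\xi+\epsilon\,\xi^\top W\xi<q(\xi,\alpha)\qquad\text{for all }E\in\mathcal E,\ (\xi,\alpha)\ne0.\tag{19}$$
If $B^\top\xi=0$, then $A_2^\top\xi=0$, so $X^\top\xi-J_1^\top A_1^\top\xi=\Delta^\top\xi$. Hence
$$q(\xi,A_1^\top\xi)\le0\qquad\text{whenever }B^\top\xi=0.\tag{20}$$

*Part (a).* Take $\mathcal H=H$. By (19) and (20), $\ker W\cap\ker B^\top=\{0\}$. Thus $\operatorname{rank}W\ge n-m$, and $HW=0$ gives $\operatorname{im}W=\ker H$.

For $z\in\ker H$, let $\xi=\Pi^\top W^\dagger z$. Then $B^\top\xi=0$. Also $W\xi=z$, because $\Pi W=W$. Now (19) and (20) give
$$2z^\top W^\dagger\Pi\bar A_1Ez=2\xi^\top A_1EW\xi\le-\epsilon\,\xi^\top W\xi=-\epsilon\,z^\top W^\dagger z .$$
Condition 3 holds with $P=\|W\|W^\dagger$ and $\lambda'=\epsilon/2$.

*Part (b).* Take $\mathcal H=[H\ \ {-I}]$, whose kernel consists of the vectors $[z;Hz]$. With $E=\partial F_1(x)$, the first block of $\boldsymbol\Pi\,\partial f\,[z;Hz]$ is $A_zz$, where
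$$A_z=\Pi A_1E+(I-\Pi)(GE-\Psi W^{-1}).$$
Given $\zeta\in\mathbb R^n$, put
$$\xi=\Pi^\top\zeta,\quad v=\zeta-\xi\in\operatorname{im}H^\top,\quad a=(A_1-G)^\top\xi,\quad \alpha=G^\top\zeta+a.$$
Then $\zeta^\top A_z=\alpha^\top E-v^\top\Psi W^{-1}$. Orthogonal decomposition along the row space of $J_1$, together with (20), gives
$$q(\zeta,\alpha)=\zeta^\top\Psi\zeta+|J_1^\top a|^2,\qquad \xi^\top\Psi\xi+|J_1^\top a|^2=q(\xi,A_1^\top\xi)\le0.$$
Applying (19) at $(\zeta,\alpha)$, we find
$$2\zeta^\top A_zW\zeta+\epsilon\,\zeta^\top W\zeta\le\zeta^\top\Psi\zeta-\xi^\top\Psi\xi-2v^\top\Psi\zeta=-v^\top\Psi v.$$

Furthermore,
$$\Psi\succeq X(I-J^\dagger J)X^\top-\Lambda\Lambda^\top=\hat B\hat B^\top-Q.$$
Hence $H\Psi H^\top\succeq I-HQH^\top\succ0$, and so $v^\top\Psi v\ge0$. Taking $\zeta=W^{-1}z$ proves condition 3, with $\lambda'=\epsilon/2$ and $P$ a sufficiently large multiple of $\operatorname{diag}(W^{-1},0)$.

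*Part (c).* Necessity follows by comparing with the zero solution in (2).

For sufficiency, take $H=H_0$, so that $QH^\top=\hat B\Xi$ and $0\preceq\Xi\prec I$. Write the linearization of the given controller, in terms of the normalized input, as
$$\dot\omega=A_c\omega+B_cx,\qquad \bar u=C_c\omega+D_cx.$$
An equilibrium of a $C^1$ system is locally exponentially stable if and only if the Jacobian there is Hurwitz [19, Cor. 4.3]. So this controller stabilizes the linearization of every plant in $\mathcal C$.

To a plant in $\mathcal C$, associate the *companion plant* with normalized matrices
$$\bar A'=\Pi\bar A+\bar B\Gamma^{-1}H\hat A,\qquad \bar B'=\bar B\Gamma^{-1}(I-\Xi).$$
We show that it also belongs to $\mathcal C$. Write any $\zeta\in\mathbb R^n$ as $\zeta=\xi+H^\top a$, where $\xi=\Pi^\top\zeta$ and $a=\Gamma^{-\top}\bar B^\top\zeta$. Then $\bar B^\top\xi=0$, and
$$(\bar A'-\hat A)^\top\zeta=(\bar A-\hat A)^\top\xi,\qquad (\bar B'-\hat B)^\top\zeta=-\hat B^\top\xi-\Xi a.$$
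Using (6) for the original plant at $\xi$, and $\Xi^2\preceq\Xi$, we obtain
$$\begin{aligned}|J^\top(\bar A'-\hat A)^\top\zeta|^2+|(\bar B'-\hat B)^\top\zeta|^2&\le\xi^\top Q\xi+2\xi^\top\hat B\Xi a+a^\top\Xi^2a\\&\le\xi^\top Q\xi+2\xi^\top QH^\top a+a^\top HQH^\top a\\&=\zeta^\top Q\zeta.\end{aligned}$$
So the companion satisfies (6). The columns of $\bar A_2'$ and $\bar B'$ lie in $\operatorname{im}\bar B$, so it satisfies the rank constraint in (4) as well.

The linearized closed loop of the companion is therefore exponentially stable. It reads
$$\dot x=\Pi\bar A_1x+\bar B\Gamma^{-1}l(x,\omega),\qquad \dot\omega=A_c\omega+B_cx,\tag{21}$$
where
$$l(x,\omega)=H\hat A\,\partial F(0)x+(I-\Xi)(C_c\omega+D_cx).$$
The map $l$ does not depend on the plant.

Now apply to the original plant the controller (16) with states
$$\dot\omega=A_c\omega+B_cx,\qquad \dot\omega'=l(x,\omega),$$
and take $\mathcal H=[H\ \ 0\ \ {-I}]$. The kernel of $\mathcal H$ is parametrized by $(x,\omega)$ through $\omega'=Hx$. In these coordinates, the restriction of $\boldsymbol\Pi\,\partial f$ to the kernel is exactly the matrix $A_z$ of (21).

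This matrix is Hurwitz and depends continuously on the plant in the compact set $\mathcal C$. Hence there is $\lambda'>0$ such that $A_z+\lambda'I$ is Hurwitz throughout $\mathcal C$. The solution $P_z\succ0$ of
$$(A_z+\lambda'I)^\top P_z+P_z(A_z+\lambda'I)=-I$$
is also continuous on $\mathcal C$. A fixed large multiple of $\operatorname{diag}(P_z,0)$ satisfies condition 3, and Lemma 3.3 applies with any $\lambda\in(0,\lambda')$. ∎

We now show that the static design covers the plants of [1].

**Corollary 3.5.** Consider the polynomial case. Suppose that the true plant satisfies Assumption 2.2 and that $(A_1+\frac\epsilon2I,B)$ is stabilizable. Fix samples $J,U$ satisfying (5). Then there is $\sigma_0>0$ such that Theorem 3.4(a) applies whenever $\|\Lambda\|\le\sigma_0$. One may take
$$H=(\hat B^\top\hat P\hat B)^{-1}\hat B^\top\hat P,\tag{22}$$
where $\hat P\succ0$ is the stabilizing solution of
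$$\hat A_1^\top\hat P+\hat P\hat A_1+\epsilon\hat P-\hat P\hat B\hat B^\top\hat P+I=0.$$
The hypotheses on the plant hold whenever $\operatorname{rank}B=m$ and the conditions of [1, Thm. 3.5] are feasible, with the same $\epsilon$, for some noise-free data.

*Proof.* First let $\Lambda=0$. Then $\hat A=\bar A$, $\hat B=\bar B$, and $Q=0$. So $\hat P$ exists and $H$ is admissible. The matrix
$$W_0=\hat P^{-1}-\hat B(\hat B^\top\hat P\hat B)^{-1}\hat B^\top$$
satisfies $W_0\succeq0$ and $HW_0=0$.

The form $q$ is now positive semidefinite. By (5) and matching, its kernel is $\{(\xi,A_1^\top\xi):B^\top\xi=0\}$. At a nonzero point of this kernel, the Riccati equation gives
$$2\alpha^\top W_0\xi+\epsilon\,\xi^\top W_0\xi=-|\hat P^{-1}\xi|^2<0.$$
Compactness of the unit sphere shows that (19), and hence (15), holds for $W=tW_0$ with some small $t>0$.

The stabilizing Riccati solution persists and varies continuously under small changes of the coefficients [20]. So $H$ and $W_0$ vary continuously with $X$, while $H\hat B=I$, $W_0\succeq0$, and $HW_0=0$ hold identically. Since $\|\Delta\|\le\|\Lambda\|$, the strict inequalities (15) and $\eta<1$ persist for small $\|\Lambda\|$.

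Finally, the conditions of [1, Thm. 3.5] provide a polynomial matrix $\mathbf K(x)$, a matrix $\Sigma$, and $P\succ0$ with
$$AF(x)+B\mathbf K(x)x=\Sigma Px,\qquad \Sigma+\Sigma^\top+\epsilon P^{-1}\prec0.$$
Comparing nonlinear coefficients gives $\operatorname{im}A_2\subseteq\operatorname{im}B$. Comparing linear coefficients shows that $A_1+B\mathbf K(0)+\frac\epsilon2I=\Sigma P+\frac\epsilon2I$ is Hurwitz. ∎

The next result explains why we changed the Lyapunov function and why the assumptions are needed.

**Theorem 3.6.** Consider the polynomial case, with the true plant satisfying Assumption 2.2. In (a) and (b), let $m<n$, and let the true noise satisfy $\Delta\Delta^\top\prec\Lambda\Lambda^\top$.

(a) If $F_2$ is nonempty, no static controller admits a $C^3$ function $V$ with the following properties:

- $\underline\alpha|x-\tilde x|^2\le V(x,\tilde x)\le\overline\alpha|x-\tilde x|^2$ for some $\underline\alpha,\overline\alpha>0$;
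- $\dot V\le0$ for all plants in $\mathcal C$, all $x,\tilde x$, and all $\hat u=\hat{\tilde u}\in\mathbb R^m$.

(b) If $F_2$ contains $x_1^2,\dots,x_n^2$, then $\mathcal D$ contains a plant that escapes in finite time from some initial state under every input. Thus $\mathcal C$ cannot be replaced by $\mathcal D$ in Problem 2.4.

(c) If $J$ has full row rank but (5) fails, Problem 2.4 has no solution.

*Proof.* (a) Write $A_2=BC_\star$ for the true plant. There is $\varsigma>0$ such that $\mathcal C$ contains every plant
$$\dot x=A_1x+\tilde B\big(CF_2(x)+u\big),\qquad \|\tilde B-B\|\le\varsigma,\quad \|C-C_\star\|\le\varsigma.$$
Suppose that $V$ exists for a feedback $k$, and let $f$ be the closed-loop drift. Let $N(x)\succeq\underline\alpha I$ be half the Hessian of $e\mapsto V(x+e,x)$ at $e=0$. The terms of second order in $e$ in $\dot V\le0$ give
$$e^\top\big(\partial_{f(x)+\tilde B\hat u}N(x)\big)e+2e^\top N(x)\,\partial f(x)e\le0,$$
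where $\partial_vN$ denotes the derivative along $v$.

Since $\hat u$ is arbitrary, $N$ has zero derivative along the columns of every $\tilde B$. These columns span $\mathbb R^n$, so $N$ is constant. (For related arguments, see [21], [22].)

Put $Y_C(x)=\partial k(x)+C\,\partial F_2(x)$. The inequality now implies $e^\top N\tilde BY_C(x)e\le\|NA_1\||e|^2$. Maximizing over $\tilde B$ yields
$$\big(\varsigma|Ne|-|B^\top Ne|\big)\,|Y_C(x)e|\le\|NA_1\||e|^2.$$
Because $m<n$, the first factor is positive on a nonempty open set of vectors $e$, and this set contains a basis. Hence $Y_C$ is bounded on $\mathbb R^n$. Subtraction shows that $(C-C_\star)\partial F_2$ is bounded for every $C$ near $C_\star$. This is impossible for monomials of degree at least two.

(b) Choose a unit vector $\xi$ with $B^\top\xi=0$, and add $\varsigma|x|^2\xi$ to the true drift. For small $\varsigma>0$, the resulting plant belongs to $\mathcal D$. For every input, $r=\xi^\top x$ satisfies
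$$\dot r\ge\varsigma|x|^2-\|A_1\||x|\ge\varsigma r^2/2\qquad\text{whenever }r>2\|A_1\|/\varsigma.$$
This forces finite escape.

(c) There are vectors $a,v$ with $a^\top J+v^\top U=0$ and $|v|=1$. Put $b=Bv\neq0$. Then $(A+sba^\top,B+sbv^\top)\in\mathcal C$ for every $s\in\mathbb R$.

Suppose that a controller solves Problem 2.4. Its closed-loop Jacobians at the origin have the form $\mathcal A_0+s\mathbf b\mathbf c^\top$, where $\mathbf b=[b;0]$, and all of them are Hurwitz. Their determinant $(1+s\mathbf c^\top\mathcal A_0^{-1}\mathbf b)\det\mathcal A_0$ never vanishes, so $\mathbf c^\top\mathcal A_0^{-1}\mathbf b=0$.

By the implicit function theorem, a small constant input $\hat u=rv$ produces the equilibrium $-r(1+s)\mathcal A_0^{-1}\mathbf b+o(r)$. Compare it with the zero solution in (2), and let $t\to\infty$ and then $r\to0$. This gives $|1+s|\,|\mathcal A_0^{-1}\mathbf b|\le\gamma$ for every $s$, a contradiction. ∎

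**Remark 3.7.** By (13) and (14), $V=\nu(\chi-\tilde\chi)^2$ has quadratic bounds and satisfies
$$\dot V\le-\lambda V+c^2\theta^{-2m}\lambda^{-1}\|B\|^2|\hat u-\hat{\tilde u}|^2$$
almost everywhere. It is a maximum of $m+1$ quadratic forms and depends on the plant, whereas the controller and the constants in (2) do not. When $\Lambda=0$, (18) gives $\ell=0$. Then $\psi$ is linear, and (16) is a cancellation controller as in [1].

**Remark 3.8.** The theorem of [1] asks for full row rank only of its two dictionary data matrices, and its gain involves the unknown $\|B\|$. By Theorem 3.6(c), the step from full row rank of $J$ to (5) is necessary for a gain certified by the data.

Admissibility cannot be omitted from Theorem 3.4(c) either. A ball of scalar plants $\dot x=a_1x+a_2x^2+bu$ of radius $1/2$ around $(a_1,a_2,b)=(-1,0,0.1)$ is locally stabilized by $u=0$. However, it contains $\dot x=-x+0.1x^2$, which escapes in finite time.

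**Algorithm 1** (design from one noisy trajectory).

1. Form $X,J,U$, check (5), and compute $S,\hat A,\hat B,Q$.
2. Choose an admissible $H$, for example (22) for a static design or $H_0$ for a dynamic one.
3. Solve (15) with $W\succeq0$ and $HW=0$ (static), or with $W\succ0$ (dynamic).
4. Compute $\ell$ from (18). Compute $c_0$ from $H$, $W$, the controller dynamics, and the bounds $\|\bar A-\hat A\|\le\|Q\|^{1/2}\|J^\dagger\|$ and $\|\bar B-\hat B\|\le\|Q\|^{1/2}$.
5. Form $\psi$ from (7) and (10). Return (16), together with (17) in the dynamic case.

## IV. Case Study

We use an example that can be checked by hand. Consider
$$\dot x_1=x_2,\qquad \dot x_2=x_1^2+u,$$
with $F_1=x$ and $F_2=x_1^2$. Take the four samples
$$J=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&1&1&1\end{bmatrix},\quad U=\begin{bmatrix}1&-1&-1&1\end{bmatrix},\quad X=\begin{bmatrix}1&-1&1&-1\\2&0&0&2\end{bmatrix},$$
and the noise bound $\Lambda=2\sigma I$ with $\sigma>0$. The rows of $[J;U]$ are orthogonal. Hence $\mathcal D$ is the operator-norm ball of radius $\sigma$ around the true $[A\ B]$, with $\hat B=[0;2]$ and $Q=4\sigma^2I$.

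A stabilizing cancellation controller $u=-x_1^2+Kx$ fails for every $\sigma>0$. Indeed, the compatible plant with quadratic coefficient $1+\sigma$ then has two equilibria. By Theorem 3.6(a), no other static controller has a common smooth certificate with quadratic bounds.

By a Schur complement, (15) reads
$$\operatorname{diag}(0,8)-4\sigma^2I-GW-WG^\top-\tfrac14W^2\succ\epsilon W,\qquad G=\begin{bmatrix}0&1\\0&0\end{bmatrix}.\tag{23}$$

For the static design, take
$$H=\tfrac12\begin{bmatrix}1&1\end{bmatrix},\qquad W=\begin{bmatrix}2&-2\\-2&2\end{bmatrix}.$$
Then $\eta^2=2\sigma^2$, and the left side of (23) is $\operatorname{diag}(2,6)-4\sigma^2I$. So Theorem 3.4(a) applies, with small $\epsilon$, whenever $\sigma^2<1/2$. The controller is
$$u=-x_1^2-s\,(k_1+k_2s^2+k_3|x|^2)+\hat u,\qquad s=x_1+x_2,$$
with positive gains determined by (7) and (10).

For the design with one integrator, take
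$$H=\tfrac12\begin{bmatrix}0&1\end{bmatrix},\qquad W=\begin{bmatrix}2&-2.4\\-2.4&3\end{bmatrix}.$$
Then $\eta=\sigma$, and the left side of (23) is $\operatorname{diag}(2.36,4.31)-4\sigma^2I$. So Theorem 3.4(b) applies whenever $\sigma^2<0.59$.

Global δ-ISS is thus certified for parameter errors up to $0.70$ with static feedback, and up to $0.76$ with one integrator. For $\sigma\ge1$, no controller exists, because $\mathcal C$ contains a plant with $\dot x_1=0$.

## V. Conclusion

We extended the global δ-ISS design of [1] to one trajectory with noisy derivatives, to matched nonlinearities of arbitrary growth, and to unmatched globally Lipschitz terms. The data must satisfy a rank condition and exclude rank-deficient input matrices. When all nonlinearities are matched and dynamic feedback is allowed, such data suffice for global δ-ISS exactly when they suffice for local exponential stabilization.

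The explicit gains in Lemma 3.3 are conservative, and our static condition is only shown to be sufficient at a given noise level. Smaller gains, an exact static criterion, and errors in the state samples remain to be studied.
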